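# Greedy in Combinatorial Bandits: Free Exploration from Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial semi-bandit, the Greedy algorithm hands its empirical means to an optimization oracle and plays the answer. Jedor, Louëdec and Perchet asked how it performs when arms are numerous. We show that its free exploration is governed by a random optimization problem, and therefore by the theory of thresholds behind the Kahn–Kalai conjecture.

With $d$ arms, actions of size $m$ and a $\kappa$-spread family of optimal actions, the minimax regret is $\widetilde\Theta(\sqrt{dmT/\kappa})$. Greedy, run on a list of arms drawn before the first round, guarantees this rate on every action set. Up to logarithmic factors, it also has the optimal Bayesian regret on large matching, tree and tour problems, and the optimal logarithmic regret for correlated arms. On matroids, we bound its regret from both sides on every instance. Outside matroids a new effect appears: polylogarithmically many arms can keep Greedy exploring for the whole horizon.

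## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a feasible set of arms, such as a matching or a path. It observes the reward of each selected arm and earns their sum. The simplest strategy, Greedy, solves the offline problem with the empirical means in place of the true ones.

When a single arm is pulled per round, Bayati et al. (2020) and Jedor et al. (2021) showed that Greedy has sublinear regret if near-optimal arms are numerous, because one of them is likely never to look bad. Jedor et al. close their paper by asking what happens in combinatorial bandits with many arms and structured rewards. Their bound depends on the number of near-optimal arms, and the first difficulty is that counting near-optimal actions does not help.

**Example 1.** An action consists of one of two Bernoulli arms, with means $0.9$ and $0.1$, and of any member of a huge family of equivalent sets of other arms. There can be exponentially many optimal actions. Yet with probability $0.01$ the two arms first return $0$ and $1$ respectively, and Greedy then drops the better one for good.

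The optimal actions must therefore avoid relying on the same arms. The notion that expresses this is *spread* (Talagrand, 2010).

**Example 2.** A platform matches $n$ workers to $n$ jobs. Each side consists of $k$ hidden classes of equal size, and the mean reward of a pair depends only on its classes. The standard regret bound is $\widetilde O(n\sqrt{nT})$, which is vacuous for $T\le n$. Here the optimal matchings are $n/(ek)$-spread, and we prove that Greedy has regret $\widetilde O(n\sqrt{kT})$. Up to logarithms, the regret per worker does not depend on the size of the market.

**Our results.** As in Jedor et al., the only freedom we take is to choose the list of arms given to Greedy, before seeing any data. An arm may be left out or listed several times.

- *Many-armed problems.* The minimax regret with $\kappa$-spread optimal actions is $\widetilde\Theta(\sqrt{dmT/\kappa})$, and Greedy guarantees it on every action set (Theorems 7 and 8). To our knowledge, this rate was not known for any algorithm when $m,\kappa>1$.
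- *Random means.* With Bernoulli rewards and Beta$(1,\beta)$ means, subsampling alone makes Greedy Bayes-optimal up to a logarithmic factor on large matching, spanning tree and tour problems (Theorem 10).
- *Correlated arms.* Given a gap $\Delta$, the coefficient of $\log T$ in the regret is $d\gamma/\Delta$ up to a factor $\log(8m/\Delta)$. For Gaussian noise, $\gamma$ is the spectral norm of a correlation matrix. The order $d\gamma/\Delta$ is optimal (Theorem 13).
- *Every instance.* On matroids, the regret lies between those of two randomly perturbed optima, up to a transient term (Theorem 3). For a running-minimum form of Greedy, this holds on every action set. For Greedy itself, it fails on some action sets by an exponential margin (Theorem 5).

**Detailed comparison with prior work on Greedy.** Bayati et al. introduced the probability that an empirical mean never falls below a given level. They showed that it is at least linear in the distance to that level for a large class of rewards. They also proved the Bayesian optimality of subsampled Greedy for Bernoulli arms, which Theorem 10 extends. Jedor et al. obtained sublinear but suboptimal worst-case bounds.

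The description of Greedy by running minima is used by Li et al. (2023) in ranking and selection, and by Zhou et al. (2026) for regularized Bernoulli estimates. It parallels the prevailing charges of Weber (1992), which Gupta et al. (2019) use in combinatorial problems with known dynamics. Listing an arm $b$ times acts much like a bonus $b/n$ after $n$ pulls, a form of bonus studied by Simchi-Levi et al. (2022).

The analyses of Greedy above all concern one arm per round. Slivkins et al. (2025) do cover semi-bandit feedback. They decide whether the regret is asymptotically linear on a fixed finite model class, whereas we need rates that are uniform in the number of arms.

**Related work on bandit models.**

*Combinatorial semi-bandits.* The minimax regret is of order $\sqrt{dmT}$ (Audibert et al., 2014; Kveton et al., 2015a). The optimistic algorithm with a linear index has regret $O(dm\log T/\Delta)$ (Kveton et al., 2015a). For weakly correlated arms, the factor $m$ can be reduced with nonlinear indices (Combes et al., 2015; Degenne and Perchet, 2016; Perrault et al., 2020b) or with Thompson sampling (Perrault et al., 2020a; Zhang and Combes, 2024).

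*Many-armed bandits.* For $m=1$ and $\kappa\le d/2$ optimal arms, the minimax regret is $\widetilde\Theta(\sqrt{dT/\kappa})$ (Zhu and Nowak, 2020; Ji et al., 2026). Random means are treated by Wang et al. (2009).

*Thresholds.* We use without reproof results of Frankston et al. (2021) and Bell (2023), which build on Alweiss et al. (2021) and Park and Pham (2024).

## 2 Preliminaries

There are $d$ arms and a known family $\mathcal A$ of nonempty subsets of $[d]$, each of size at most $m$. The reward vectors $X_t=\mu+\eta_t$ are i.i.d. with mean $\mu\in[0,1]^d$. At round $t$, the agent plays $A_t\in\mathcal A$ and observes $X_{t,i}$ for $i\in A_t$. Writing $v(A)=\sum_{i\in A}v_i$, we set

$$\mu^\star=\max_{A\in\mathcal A}\mu(A),\qquad \Delta(A)=\mu^\star-\mu(A)\in[0,m],\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(A_t).$$

The coordinates of $\eta_t$ may be dependent unless stated otherwise. Throughout, $T\ge3$, and $C$ is an absolute constant that may change from line to line.

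**Assumption 1.** Each coordinate $\eta$ of the noise satisfies $\mathbb E(\pm\eta-u)_+\le\mathbb P(\pm\eta>u)$ for all $u\ge0$.

This standing assumption holds for all rewards in $[0,1]$ and for Gaussian noise of variance at most one.

**The Greedy algorithm.** Under *$(q,b)$-sampling*, each arm is kept independently with probability $q$, and each kept arm is listed $b$ times. A copy $c$ maintains the average $\widehat\mu_c(n)$ of the $n$ rewards credited to it, with $\widehat\mu_c(0)=1$.

> **Algorithm 1: Greedy.** The *score* of a copy is its current average. For $t=1,\dots,T$:
> 1. Let $I_i(t)$ be the highest score among the copies of arm $i$, or $0$ if the arm was not kept.
> 2. Play an action $A_t$ maximizing $\sum_{i\in A}I_i(t)$ over $\mathcal A$.
> 3. Credit the reward of each kept arm of $A_t$ to one of its copies of highest score.

The case $q=b=1$ is the usual Greedy. In all cases, one round costs one oracle call on the original action set. We call *Greedy-Min* the same algorithm with the score $\min_{0\le k\le n}\widehat\mu_c(k)$. Both extend the classical Greedy, as the next statement shows. Its proof is in Appendix A.1.

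**Proposition 2.** *If $\mathcal A$ is the set of bases of a matroid and ties are broken by a fixed order, then Greedy and Greedy-Min play the same actions.*

The *stream* of a copy is the sequence of rewards credited to it, continued after round $T$ by fresh independent samples. In each round, at most one new entry is revealed per arm, and its position is determined by the past. Hence the streams of any one arm are independent i.i.d. sequences. If the arms are independent, so are all the streams.

## 3 Generic bounds on Greedy

For a copy $c$, let $M_c=\inf_n\widehat\mu_c(n)$. Let $L_i$ be the largest $M_c$ among the copies of arm $i$, or $0$ if there is none. Both algorithms satisfy $I_i(t)\ge L_i$ at all times, and $L_i\le\mu_i$ by the law of large numbers. Define

$$\xi_i=\mu_i-L_i\ge0,\qquad Z=\min_{A\in\mathcal A}\{\Delta(A)+\xi(A)\},\qquad D=qbd .$$

Thus $Z$ is the value of the offline problem under random costs, and $D$ is the expected length of the list. For $\delta\in[-1,1]$, let $A^\delta$ minimize $(1+\delta)\Delta(A)+\xi(A)$. The proofs for this section are in Appendix A.

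**Theorem 3.** *Greedy-Min on any action set, and Greedy on a matroid, satisfy*

$$R_T\le T\,\mathbb EZ+7D\log T .$$

*Moreover, for every $\delta\in(0,1]$,*

$$T\,\mathbb E\Delta(A^{\delta})-\frac{7D\log T}{\delta}\;\le\;R_T\;\le\;T\,\mathbb E\Delta(A^{-\delta})+\frac{7D\log T}{\delta}.$$

The algorithm thus behaves like an agent who solves one randomly perturbed problem and keeps the solution. In particular, $R_T/T\to\mathbb E\Delta(A^0)$ if the arms are independent and $A^0$ is almost surely unique.

On a general action set, Greedy obeys a similar bound down to a resolution of $1/b$ per arm.

**Theorem 4.** *On any action set, Greedy satisfies, for every $y\in[1/b,1]$,*

$$\mathbb E\sum_{t=1}^T\big(\Delta(A_t)-Z-my\big)_+\le C\,D\log(2/y).$$

The term $my$ cannot be dropped.

**Theorem 5.** *For every $T$ there is a problem with $d=O(\log^{11}T)$ independent arms such that, for $q=b=1$, one has $Z=0$ and the regret of Greedy is at least $\sqrt T/2$. On the same problem, the regret of Greedy-Min is $O(\log^{12}T)$.*

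Outside matroids, an arm that looks bad may be played because it is bundled with arms that look good. The noise it gathers in this way later makes other actions look good. Our construction chains this effect across all time scales. Greedy then stays optimistic by at least $1/\sqrt t$, as a confidence bound would, for a time exponential in a power of $d$.

## 4 Many-armed combinatorial bandits

A distribution $\nu$ on actions is *$\kappa$-spread* if $\nu(\{A:A\supseteq S\})\le\kappa^{-|S|}$ for every $S\subseteq[d]$.

**Assumption 6.** For some $\varepsilon\ge0$ and $\kappa\ge1$, the actions with $\Delta(A)\le\varepsilon$ carry a $\kappa$-spread distribution.

The agent does not know this distribution. The assumption always holds with $\varepsilon=0$ and $\kappa=1$. For $m=1$, the best $\kappa$ is the number of $\varepsilon$-optimal arms, which is the quantity used by Jedor et al.

In Example 2, Birkhoff's theorem gives an optimal pairing of the classes. We match uniformly within paired classes, which have size $r=n/k$. Since $(r-s)!/r!\le(e/r)^s$, the resulting distribution is $r/e$-spread.

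**Theorem 7.** *Suppose that Assumption 6 holds.*

*(a) Let the arms be independent, let $q=1$ or $b=1$, and put $\rho=qb$. Greedy-Min on any action set, and Greedy on a matroid, satisfy*

$$R_T\le\varepsilon T+C\,\frac{mT}{\kappa\rho}+7\rho d\log T .$$

*The choice $\rho=\sqrt{mT/(\kappa d\log T)}$, rounded up if it exceeds one, gives $R_T\le\varepsilon T+C\sqrt{dmT\log T/\kappa}$.*

*(b) Let the action set and the correlations be arbitrary. For an absolute constant $C_0$, Greedy with*

$$q=\min\Big\{1,\frac{C_0\log(mT)}{\kappa}\Big\},\qquad b=\Bigg\lceil\sqrt{\frac{mT}{qd\log(mT)}}\Bigg\rceil$$

*satisfies*

$$R_T\le\varepsilon T+C\sqrt{qdmT\log(mT)}\le\varepsilon T+C\sqrt{dmT/\kappa}\,\log(mT).$$

With $\kappa=1$, part (b) gives regret $O(\sqrt{dmT\log(mT)})$ in every combinatorial semi-bandit, with no exploration bonus. The first bound in (a) holds for all valid pairs $(\varepsilon,\kappa)$ at once. For $\rho=1$ it requires no tuning at all, and it shows that a spread of $\kappa$ is worth $\kappa$ copies of every arm.

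No algorithm has a better rate.

**Theorem 8.** *Let $m,\kappa\ge1$ and $g\ge2$ be integers, let $d=m\kappa g$, and let $T\ge g$. There is a matroid on which every algorithm has regret at least $\frac18\sqrt{dmT/\kappa}$ for some problem with independent Gaussian arms satisfying Assumption 6 with $\varepsilon=0$.*

Both theorems are proved in Appendix B.

## 5 Combinatorial bandits with random means

We turn to the analogue of the infinite-armed model. In this section, $R_T$ is also averaged over the prior.

**Assumption 9.** The means are i.i.d. Beta$(1,\beta)$ with $\beta\ge1$. Given the means, the arms are independent Bernoulli variables. Every action has exactly $m$ arms, and $\mathcal A$ carries a $d/(am)$-spread distribution.

Here spread is a property of the known action set. The uniform distribution has it, with an absolute constant $a$, for $m$-sets, for perfect matchings of $K_{n,n}$, and for spanning trees or Hamilton cycles of $K_n$.

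**Theorem 10.** *Under Assumption 9, Greedy with $b=1$ and $q=km/d\le1$ satisfies*

$$R_T\le Cm\Big(T(a/k)^{1/\beta}+\beta k\log T\Big).$$

*There is a constant $C_{a,\beta}$ such that, if $d\ge C_{a,\beta}\,mT^{\beta/(\beta+1)}$, the choice $k=(T/\log T)^{\beta/(\beta+1)}$ gives*

$$R_T\le C_{a,\beta}\;mT^{\beta/(\beta+1)}(\log T)^{1/(\beta+1)},$$

*while every algorithm has $R_T\ge\frac1{64}mT^{\beta/(\beta+1)}$.*

This result needs neither copies nor a matroid. For instance, with uniform means, Greedy is near-optimal on a large assignment problem when it tracks a random subgraph of degree about $\sqrt{T/\log T}$.

The same argument applies to cascading bandits (Kveton et al., 2015b). There, a list of $m$ items is examined up to the first click, and the reward is one if a click occurs. Jedor et al. observed in simulations that the regret of Greedy falls very quickly as the list grows.

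**Proposition 11.** *In a cascading bandit with $d$ independent items and i.i.d. Beta$(1,\beta)$ means, $\beta\ge1$, displaying the $m$ items of highest average gives*

$$R_T\le T\big(8(m/d)^{1/\beta}\big)^m+\beta d\log(1+T).$$

When $d/m$ is large, the linear term is thus exponentially small in the length of the list. The proofs are in Appendix C.

## 6 Combinatorial bandits with correlated arms

We finally consider structure on the joint distribution of the rewards.

**Assumption 12.** Every suboptimal action has gap at least $\Delta\in(0,m]$. There are an optimal action $A^\star$ and $\gamma\ge1$ such that, for all nonnegative measurable functions $f_i$,

$$\mathbb E\prod_{i\in A^\star}f_i(X_{1,i})^{1/\gamma}\le\prod_{i\in A^\star}\big(\mathbb Ef_i(X_{1,i})\big)^{1/\gamma}.$$

One can take $\gamma=1$ for independent arms, and always $\gamma=m$ by Hölder's inequality. For Gaussian noise, one can take the largest eigenvalue of the correlation matrix of the arms in $A^\star$ (Chen et al., 2015).

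**Theorem 13.** *Under Assumption 12, Greedy with $q=1$ and $b=\lceil32(m+\gamma\log(mT))/\Delta\rceil$ satisfies*

$$R_T\le C\,\frac{d\,(m+\gamma\log(mT))}{\Delta}\,\log\frac{8m}{\Delta}.$$

*Conversely, suppose that $\gamma$ divides $m$, that $m$ divides $d$, that $d\ge2m$ and that $\Delta\le m/2$. There is an action set on which every algorithm, even one that knows $\Delta$ and $\gamma$, has regret at least*

$$\min\Big\{\frac{\Delta\sqrt T}8,\ \frac{(d-m)\gamma\log T}{4\Delta}\Big\}$$

*for some Gaussian problem satisfying Assumption 12.*

For independent arms, the coefficient of $\log T$ has $\log(8m/\Delta)$ where the optimistic linear index has $m$. The bounds of Degenne and Perchet (2016) and Perrault et al. (2020b) depend on individual covariances or on their positive row sums. The spectral norm can be smaller by a factor of order $\sqrt m$, for instance with correlations $\pm1/(2\sqrt m)$ signed by a Paley conference matrix. On the other hand, those algorithms do not need to know $\Delta$. The proof is in Appendix D.

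## 7 Conclusion

In combinatorial bandits, spread takes over the role that the number of near-optimal arms has in ordinary bandits. With a suitable list of arms, Greedy is optimal up to logarithmic factors in the three models above. Our results are theoretical, and we report no simulations.

**Interesting Direction.** We have not removed the logarithmic factors, and the optimal list depends on the parameters of the model. We also do not know whether the first bound of Theorem 3 holds for Greedy itself on bipartite matchings, or whether the effect of Theorem 5 occurs there.

## Appendix A. Proofs of Sections 2 and 3

Lemmas 14 to 16 are stated in Appendix E.

### A.1 Proof of Proposition 2

Replace each kept arm by its copies, as parallel elements of the matroid. Give each other arm the constant score $0$. Rank the elements by score, and then by the fixed order. Each algorithm selects the basis formed by the elements that are not spanned by those ranked above them. Raising the scores of elements of this basis does not change it.

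Let $B_t$ be the basis of Greedy-Min. It is enough to show that, outside $B_t$, averages and running minima agree. This is true for $t=1$.

Running minima never increase. So if an element of $B_t$ keeps its running minimum, the set ranked above it can only shrink, and the element belongs to $B_{t+1}$. An element outside $B_{t+1}$ therefore either was outside $B_t$ and was not updated, or has just reached a new minimum. In both cases the property is preserved. ∎

### A.2 Proof of Theorem 3

**Excess of the indices.** Let $w_t=\sum_{i\in A_t}(I_i(t)-L_i)$. Arms that were not kept contribute nothing. An arm played through a copy $c$ with $n$ rewards contributes at most $\min_{k\le n}\widehat\mu_c(k)-M_c$, and each pair $(c,n)$ occurs at most once. By Lemma 15(c), this bound has mean at most $2/n$ for $n\ge1$, and at most $3$ for $n=0$. Hence

$$\mathbb E\sum_tw_t\le D(5+2\log T)\le7D\log T .$$

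**Putting things together.** For every action $A$, the greedy choice gives $L(A_t)+w_t\ge L(A)$. Equivalently,

$$\Delta(A_t)+\xi(A_t)\le\Delta(A)+\xi(A)+w_t .$$

Taking $A=A^0$ and using $\xi\ge0$ proves the first claim.

Now take $A=A^\theta$ with $\theta=\pm\delta$. By definition,

$$(1+\theta)\Delta(A^\theta)+\xi(A^\theta)\le(1+\theta)\Delta(A_t)+\xi(A_t).$$

Adding the two inequalities gives $\theta\,(\Delta(A^\theta)-\Delta(A_t))\le w_t$. Summing over $t$ and taking expectations proves both sides of the second claim. ∎

### A.3 Proof of Theorem 4

Since $\sum_{i\in A_t}I_i(t)\ge\mu^\star-Z$, we have

$$(\Delta(A_t)-Z-my)_+\le\sum_{i\in A_t}(I_i(t)-\mu_i-y)_+ .$$

It suffices to show that each copy contributes at most $C\log(2/y)$ in expectation to the sum over $t$. Its first play contributes at most one. This settles the case of a noiseless arm.

Fix a copy $c$ of a noisy arm $i$, and let $S_n$ be the sum of the first $n$ noises in its stream. Let $\varsigma$, $\lambda=\lambda_y$ and $r=r_y$ be as in Lemma 14. Then $y^2/16\le r\le1/4$. Put $n_0=\log(1/r)/r$.

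**Late plays.** For every $n\ge1$,

$$\mathbb E(S_n/n-y)_+\le\frac{\mathbb Ee^{\lambda(S_n-ny)}}{n\lambda}\le\frac{y}{2nr}e^{-nr}.$$

The sum over $n>n_0$ is at most $r/(1-e^{-r})\le2$. If $b=1$, then $y=1$ and the sum over all $n$ is bounded, which ends the proof. So let $b\ge2$.

**Early plays.** Let $x=\mu_i-\max_{c'\ne c}M_{c'}$, where $c'$ ranges over the other copies of arm $i$. This variable is almost surely positive and is independent of the stream of $c$. By Lemma 15(a), $\mathbb P(x>u)\le e^{-(b-1)u/4}$. Hence $\mathbb Ex\le8y$ and $\mathbb Ex^2\le128y^2$.

Condition on $x$, and take $Y_n=S_n+nx$, $\tau$ and $p(x)$ from Lemma 15. After $\tau$ rewards, the score of $c$ is forever below that of another copy, so $c$ is never used again. Its play with $n$ past rewards therefore contributes at most

$$\mathbb E[(S_n/n-y)_+;\tau>n]\le\frac{\mathbb E[Y_n;\tau>n]}n=\frac{x\,\mathbb E[\tau\wedge n]+\mathbb E[-Y_\tau;\tau\le n]}n\le\frac{17}n+xp(x).$$

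The equality is optional stopping. The last step uses Lemma 15(b), and the fact that the mean undershoot is at most one by Assumption 1.

Since $p(x)\le\min\{1,x/\varsigma\}$ and $1/r=(12\varsigma+4y)/y^2$, the sum over $n\le n_0$ is at most

$$17(1+\log n_0)+\Big(\frac{12x^2}{y^2}+\frac{4x}y\Big)\log\frac1r .$$

Its expectation is at most $C\log(2/y)$. ∎

### A.4 Proof of Theorem 5

**The problem.** Let $J=\lceil\log_2T\rceil+1$ and $\ell=C_1\log T$, where $C_1$ is a large constant. Let $r=\lceil400J^2\ell\rceil$, $g=r^2$ and $g_k=(J+1-k)g$.

The noisy arms have law $\mathcal N(1,1)$. They form blocks $F_1,\dots,F_J$, and $F_k$ consists of $r$ cells of size $g_k$. Their number is $s\le rJ^2g=O(\log^{11}T)$. We add noiseless arms: $s+1$ fillers of mean $1$, an arm $o$ of mean $1-T^{-1/2}$, and an arm $o'$ of mean $0$. The actions are as follows.

- Type $0$ consists of all the noisy arms, $o$ and $o'$.
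- Type $k\in[J]$ consists of any subset of one cell of $F_k$, all of $F_{k+1},\dots,F_J$, the arm $o$, and enough fillers to reach size $s+1$.
- Type $J+1$ consists of the $s+1$ fillers.

The last action is optimal and noiseless, so $Z=0$. Theorem 3 then gives the claim on Greedy-Min. Every other action has gap $T^{-1/2}$. We show that, with probability at least $1/2$, Greedy never plays the optimal action.

**Good event.** Let $S_i(n)$ be the sum of the first $n$ noises of arm $i$, and let $c=1/\sqrt{2\pi}$. We require the following for all $n,n'\le T$, all noisy arms $i$, all $k$ and all cells $Q$ of $F_k$:

$$|S_i(n)-S_i(n')|\le\sqrt{|n-n'|\ell},$$

$$\Big|\sum_{i\in Q}S_i(n)_+-cg_k\sqrt n\Big|\le\sqrt{sn\ell},\qquad\Big|\sum_{j>k}\sum_{i\in F_j}S_i(n)\Big|\le\sqrt{sn\ell}.$$

By Gaussian concentration for Lipschitz functions, each inequality fails with probability at most $2e^{-\ell/2}$. For $C_1$ large, they all hold with probability at least $1/2$. We work on this event.

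**One step.** The first action has type $0$, because it is the largest. Fix $1\le k<J$. Suppose that the first $n<T$ rounds consist of $v\ge1$ rounds of type less than $k$ and $u\le v$ rounds of type $k$. We claim that the next action has type at most $k$.

Call *value* of an action the sum of the estimation errors of its noisy arms, and give the optimal action the value $T^{-1/2}$. Greedy maximizes this value. The arms of the blocks beyond $F_k$ have been played exactly $n$ times. Hence every action of type greater than $k$ has value at most

$$\big(cg_{k+1}+2\sqrt{s\ell}\big)/\sqrt n .$$

Some cell of $F_k$ was used in at most $v/r$ rounds of type $k$. Its arms have counts $n_i\in[v,v+v/r]$, so

$$|S_i(n_i)/n_i-S_i(v)/v|\le2\sqrt{\ell/(rv)} .$$

Select the arms of this cell that have a positive error. As $v\le n$, the resulting action has value at least

$$\big(cg_k-2g_k\sqrt{\ell/r}-2\sqrt{s\ell}\big)/\sqrt n .$$

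Our parameters give $2g_k\sqrt{\ell/r}\le0.1g$ and $4\sqrt{s\ell}\le0.2g$, while $c(g_k-g_{k+1})>0.39g$. The claim follows.

**Conclusion.** Let $T_k$ be the number of rounds before the first action of type at least $k$, or $T$ if there is none. We have $T_1\ge1$, and the claim gives $T_{k+1}\ge\min\{T,2T_k\}$. Hence $T_J=T$, and the regret on the good event is $\sqrt T$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 7

**Part (a).** The variables $\xi_i$ are independent. We claim that $\mathbb P(\xi_i>u)\le e^{-\rho u/5}$ for all $u\ge0$. For $q=1$, this follows from Lemma 15(a). For $b=1$ and $u<1$, the same lemma gives

$$\mathbb P(\xi_i>u)\le1-q(1-e^{-u/4})\le1-qu/5 .$$

For $b=1$ and $u\ge1$, only a kept arm can have $\xi_i>u$, so the probability is at most $e^{-u/4}$. This proves the claim.

Lemma 16(a) now gives $\mathbb EZ\le\varepsilon+Cm/(\kappa\rho)$, and Theorem 3 concludes.

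**Part (b).** We may assume that $qd\log(mT)\le mT$, since otherwise the bound exceeds $mT$. Actions are nonempty, so $\kappa\le d$, and $qd\ge1$ if $C_0\ge1$. Thus $\log(2b)\le C\log(mT)$.

By Lemma 16(b), with probability at least $1-1/(mT)$, some action $A$ with $\Delta(A)\le\varepsilon$ has all its arms kept. This is certain when $q=1$. Given such a set of kept arms, Lemma 15(a) yields $\mathbb E\xi(A)\le4m/b$. Hence

$$\mathbb E\min\{m,Z\}\le\varepsilon+4m/b+1/T .$$

Gaps are at most $m$, so Theorem 4 with $y=1/b$ gives

$$R_T\le\varepsilon T+1+5mT/b+Cqbd\log(2b).$$

Substituting the value of $b$ ends the proof. ∎

### B.2 Proof of Theorem 8

Split the arms into $m$ blocks, each made of $g$ groups of $\kappa$ arms. An action takes one arm from each block. In each block, independently, one uniformly random group has mean $1/2+\delta$ and the others have mean $1/2$, where $\delta=\frac12\sqrt{g/T}$. The noise is standard Gaussian. The uniform distribution on the optimal actions is $\kappa$-spread.

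Fix a block and condition on the means of the others. Let $N_j$ count the plays of group $j$. Write $\mathbb E_j$ when this group is the good one, and $\mathbb E_0$ when the whole block has mean $1/2$. By Pinsker's inequality,

$$\mathbb E_jN_j\le\mathbb E_0N_j+\tfrac12T\delta\sqrt{\mathbb E_0N_j}.$$

The average of the right-hand side over $j$ is at most $T/g+T/4\le3T/4$. Each block therefore contributes at least $\delta T/4$ to the Bayesian regret. The total is at least $m\sqrt{gT}/8=\sqrt{dmT/\kappa}/8$. ∎

## Appendix C. Proofs of Section 5

We use two facts. First, a kept arm with $n$ observations has posterior mean $\bar\mu_i=(nI_i+1)/(n+1+\beta)$. Therefore

$$I_i-\bar\mu_i\le\frac{\beta}{n+2}.\tag{1}$$

Second, let $u\in(0,1]$. The event $\mu_i\ge1-u/2$ has probability $(u/2)^\beta$. On this event, Lemma 15(a) shows that a kept arm has $L_i\ge1-u$ with probability at least $1/2$. Since $0\le L_i\le1$, it follows that

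$$\mathbb P\big((1-L_i)^\beta>v\big)\le\exp\big(-qv/2^{\beta+1}\big)\quad\text{for all }v\ge0.\tag{2}$$

### C.1 Proof of Theorem 10

Call *loss* the quantity $\mathbb E\sum_t\sum_{i\in A_t}(1-\mu_i)$. The regret is the loss of the agent minus that of the oracle. Put $\kappa=d/(am)$.

**Upper bound.** In the loss, we may replace $\mu_i$ by its posterior mean. Arms that were not kept have $I_i=0\le\mu_i$. By (1) and the greedy choice, the loss is therefore at most

$$T\,\mathbb E\min_A\sum_{i\in A}(1-L_i)+\beta qd\log(1+T).$$

By Jensen's inequality, (2) and Lemma 16(a),

$$\mathbb E\min_A\sum_{i\in A}(1-L_i)\le m\Big(\frac1m\,\mathbb E\min_A\sum_{i\in A}(1-L_i)^\beta\Big)^{1/\beta}\le Cm(q\kappa)^{-1/\beta}.$$

As $q\kappa=k/a$ and $qd=km$, the upper bounds follow.

**Lower bound.** Put $h=T^{\beta/(\beta+1)}$, and let $V$ be the number of distinct arms played. The first play of an arm has expected loss $\beta/(\beta+1)\ge1/2$. If $\mathbb P(V>mh)\ge1/4$, the loss is thus at least $mh/8$.

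Suppose otherwise. List the arms in the order of their first play, breaking ties by label, and put the unplayed arms last. Their means are i.i.d. from the prior. Let $u=(8h)^{-1/\beta}$. Among the first $\lfloor mh\rfloor$ arms, the expected number with $1-\mu_i\le u$ is at most $m/8$.

By Markov's inequality, with probability at least $1/2$ this number is below $m/2$ and $V\le mh$. On that event, every round loses at least $mu/2$. So the loss is at least $mTu/4\ge mh/32$.

The variables $(1-\mu_i)^\beta$ are uniform. By Jensen's inequality and Lemma 16(a), the oracle loses at most $CmT\kappa^{-1/\beta}$. This is at most $mh/64$ when $d\ge C_{a,\beta}\,mh$. ∎

### C.2 Proof of Proposition 11

The regret is at most the expected number of rounds without a click. Number the displayed items $1,\dots,m$. Given the past, the probability of no click is

$$\prod_j(1-\bar\mu_j)=\prod_j(1-I_j)+\sum_k\Big[\prod_{j<k}(1-\bar\mu_j)\Big](I_k-\bar\mu_k)\prod_{j>k}(1-I_j).$$

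The bracket is the probability that item $k$ is observed. By (1), the second term therefore adds up to at most $\beta d\log(1+T)$ in expectation.

For the first term, take $m$ disjoint groups of $\lfloor d/m\rfloor$ items. By the greedy choice, $\prod_j(1-I_j)$ is at most the product over the groups of their smallest value of $1-L_i$. These factors are independent. By (2) and Jensen's inequality, each has mean at most $(2^{\beta+2}m/d)^{1/\beta}\le8(m/d)^{1/\beta}$. ∎

## Appendix D. Proof of Theorem 13

**Decoupling the streams.** For $i\in A^\star$, let $G_i(t)$ be the expectation of $e^{b\xi_i/8}$ when the stream entries revealed by round $t$ are held fixed and the others are drawn afresh. By Lemma 15(a), $\mathbb P(\xi_i>u)\le e^{-bu/4}$, so $G_i(0)\le2$.

Given the past, $G_i(t+1)$ is a function of $X_{t+1,i}$ with mean $G_i(t)$. It is constant if arm $i$ is not played. By Assumption 12, $\prod_{i\in A^\star}G_i(t)^{1/\gamma}$ is therefore a supermartingale. The streams are completed independently after round $T$, so Jensen's inequality gives

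$$\mathbb E\exp\Big(\frac{b\,\xi(A^\star)}{8\gamma}\Big)\le\mathbb E\prod_{i\in A^\star}G_i(T)^{1/\gamma}\le2^{m/\gamma}.$$

Since $Z\le\xi(A^\star)$, our choice of $b$ yields $\mathbb P(Z>\Delta/4)\le1/(mT)$.

**Upper bound.** Take $y=\Delta/(4m)\in[1/b,1]$. On the event $Z\le\Delta/4$, every round satisfies

$$\Delta(A_t)\le2\big(\Delta(A_t)-Z-my\big)_+ .$$

Theorem 4 then gives $R_T\le1+Cdb\log(8m/\Delta)$.

**Lower bound.** Take $d/m$ disjoint actions. Split each into groups of $\gamma$ arms that share one standard Gaussian noise, with different groups independent. Within an action, all means are equal.

In problem $0$, the first action has total mean $m/2$ and the others have $m/2-\Delta$. In problem $j\ge2$, action $j$ is raised to $m/2+\Delta$. Let $R$ be the largest regret over these problems.

In problem $0$, some action $j\ge2$ is played at most $Rm/(\Delta(d-m))$ times on average. Each such play adds $2\Delta^2/(m\gamma)$ to the Kullback–Leibler divergence between problems $0$ and $j$. Apply the Bretagnolle–Huber inequality to the event that the first action is played at most $T/2$ times. This gives

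$$2R\ge\frac{T\Delta}4\exp\Big(-\frac{2\Delta R}{(d-m)\gamma}\Big).$$

If $R\le\Delta\sqrt T/8$, it follows that $R\ge(d-m)\gamma\log T/(4\Delta)$. ∎

## Appendix E. Useful Results

**Lemma 14.** *Let $\eta$ be centered and satisfy Assumption 1, and let $\varsigma=\mathbb E\eta_+\le1$.*

*(a) For every real $u$, $\mathbb E(\pm\eta-u)_+\le(1+u_-)\,\mathbb P(\pm\eta>u)$.*

*(b) For $|\lambda|\le1/2$, $\mathbb Ee^{\lambda\eta}\le e^{3\varsigma\lambda^2}$. Consequently, for $x>0$, $\lambda_x=x/(6\varsigma+2x)$ and $r_x=x\lambda_x/2$, one has $\mathbb Ee^{\lambda_x(\pm\eta-x)}\le e^{-r_x}$.*

*Proof.* For (a) with $u<0$, use $(\eta-u)_+\le\eta_++|u|\mathbf 1\{\eta>u\}$, and likewise for $-\eta$.

For (b), Assumption 1 says that $\psi_\pm(u)=\mathbb E(\pm\eta-u)_+$ satisfies $\psi_\pm'\le-\psi_\pm$ on $[0,\infty)$. Hence $\psi_\pm(u)\le\varsigma e^{-u}$. By Taylor's formula,

$$\mathbb Ee^{\lambda\eta}=1+\lambda^2\int_0^\infty\big(e^{\lambda u}\psi_+(u)+e^{-\lambda u}\psi_-(u)\big)\,du\le1+\frac{2\varsigma\lambda^2}{1-\lambda^2}.$$

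The last claim follows from $3\varsigma\lambda_x\le x/2$. ∎

**Lemma 15.** *Consider one stream with mean $\mu$, and let $M=\inf_n\widehat\mu(n)$. For $x>0$, let*

$$Y_n=n(\widehat\mu(n)-\mu+x),\qquad\tau=\inf\{n\ge1:Y_n<0\},\qquad p(x)=\mathbb P(\tau=\infty)=\mathbb P(M\ge\mu-x).$$

*(a) $1-p(x)\le e^{-x/4}$. If rewards are at most one, then $p(x)\ge x/(1-\mu+x)$.*

*(b) $\varsigma\,p(x)\le x$ and $x\,\mathbb E[\tau;\tau<\infty]\le16$.*

*(c) $\mathbb E[\min_{1\le k\le n}\widehat\mu(k)-M]\le2/n$ for all $n\ge1$.*

*Proof.* We use classical identities for random walks (Feller, 1971, Chapter XII). Let $\sigma$ and $\bar\sigma$ be the first times $n\ge1$ at which $Y_n>0$ and $Y_n\ge0$ respectively. Then

$$\mathbb P(Y_n>0\text{ for all }n\ge1)=\frac1{\mathbb E\sigma},\qquad p(x)=\frac1{\mathbb E\bar\sigma},$$

and, for $0\le s<1$,

$$1-\mathbb E[s^\tau;\tau<\infty]=\exp\Big(-\sum_{n\ge1}\frac{s^n}n\,\mathbb P(Y_n<0)\Big).$$

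(a) Wald's identity gives $p(x)\ge x/\mathbb EY_\sigma$. If rewards are at most one, then $Y_\sigma\le1-\mu+x$. In general, Lemma 14(a), applied to the step that crosses zero, gives $\mathbb EY_\sigma\le1+x$. So $1-p(x)\le1/(1+x)$, which is at most $e^{-x/4}$ for $x\le3$.

For $x\ge3$, Lemma 14(b) shows that $(e^{-Y_n/2})_{n\ge1}$ is a supermartingale with initial mean at most $e^{-x/4}$. Ville's inequality concludes.

(b) By Wald's identity, $x/p(x)=\mathbb EY_{\bar\sigma}\ge\mathbb E(Y_1)_+\ge\varsigma$. Differentiating the last classical identity as $s\uparrow1$, and using Lemma 14(b), we get

$$\mathbb E[\tau;\tau<\infty]=p(x)\sum_{n\ge1}\mathbb P(Y_n<0)\le\frac{p(x)}{r_x}=p(x)\frac{12\varsigma+4x}{x^2}\le\frac{16}x .$$

(c) Shift the stream so that $\mu=0$, and call its entries $\eta_1,\eta_2,\dots$ Let $a_n=\min_{1\le k\le n}\widehat\mu(k)$. For $n\ge2$, let $e_n=\mathbb E(a_{n-1}-a_n)$ and $E_n=\{\widehat\mu(n)<a_{n-1}\}$.

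On $E_n$, every proper prefix of $(\eta_1,\dots,\eta_n)$ has a strictly larger average than the whole. At most one cyclic shift of a sequence has this property. By exchangeability,

$$\mathbb E[1+\widehat\mu(n)_+;E_n]\le(1+\varsigma)/n\le2/n .$$

Next, $n(a_{n-1}-a_n)=(v-\eta_n)_+$, where $v=na_{n-1}-(n-1)\widehat\mu(n-1)\le a_{n-1}$. Apply Lemma 14(a) given the first $n-1$ entries. Since $a_{n-1}=\widehat\mu(n)+(a_{n-1}-a_n)$ on $E_n$, we obtain

$$ne_n\le\mathbb E[1+(a_{n-1})_+;E_n]\le2/n+e_n .$$

Hence $e_n\le2/(n(n-1))$, and $\mathbb E(a_n-M)=\sum_{k>n}e_k\le2/n$. ∎

**Lemma 16.** *There is an absolute constant $K$ such that the following holds whenever a family $\mathcal H$ of sets of size at most $m$ carries a $\kappa$-spread distribution.*

*(a) (Frankston et al., 2021.) If the $\zeta_i\ge0$ are independent and $\mathbb P(\zeta_i>u)\le e^{-\theta u}$ for all $u\ge0$, then $\mathbb E\min_{A\in\mathcal H}\zeta(A)\le Km/(\kappa\theta)$.*

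*(b) (Bell, 2023.) Let $\delta\in(0,1/2]$. If each element is kept independently with probability at least $K\log(m/\delta)/\kappa$, then the kept set contains a member of $\mathcal H$ with probability at least $1-\delta$.*

Frankston et al. state (a) as the bound $Km/\kappa$ for weights that are uniform on $[0,1]$. To deduce our form, split each element into $r$ clones and choose a clone uniformly for each element of $A$. The resulting distribution is $r\kappa$-spread. The minimum of $r$ uniform weights, multiplied by $r$, converges in law to a standard exponential. Fatou's lemma then gives the bound for exponential weights, and stochastic domination gives (a).

Bell states (b) for families that are not $1/\kappa$-small. This applies here: if every member of $\mathcal H$ contains a set from some family $\mathcal S$, then spread gives $\sum_{S\in\mathcal S}\kappa^{-|S|}\ge1$.
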